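# Polynomial-Time Sampling in Probabilistic Description Logics with Transitive Roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ontologies routinely declare roles such as *part-of* to be transitive. In a Markov Description Logic, this deterministic dependency breaks Gibbs sampling, and it lies outside the two-variable fragments for which lifted inference is available. We show that for every fixed $\mathcal{SHO}$ TBox with deterministic and weighted axioms, approximate sampling and approximation of the partition function take time polynomial in the input size and the inverse error. The input is a closed domain with arbitrary deterministic and weighted concept assertions. The degree of the polynomial depends on the TBox. The proof rests on a structure theorem: apart from a small set of individuals, a typical model consists of boundedly many classes between which transitivity holds automatically. We also show that the result does not extend to $\mathcal{SHIF}$ unless every unary language in NP is in BPP.

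## 1 Introduction

Gries and Möller [1] combine Markov logic [2] with Description Logics (DLs) [3], so that weighted knowledge can be placed on top of a strict ontology. They ask which strict axioms are compatible with correct and fast sampling. For a fragment of $\mathcal{ALH}$, they prove that Gibbs sampling converges, without bounding the time this takes. They leave deterministic assertions, functional roles and transitive roles open. General methods for near-determinism such as MC-SAT [4] come with no polynomial time bound either.

Lifted inference has since dealt with concept assertions and functional roles. For a fixed sentence of two-variable logic with counting, weighted model counting and sampling take time polynomial in the domain size [5, 6, 7]. Transitivity needs a third variable. The known tractable cases have models with an explicit description, namely a symmetric transitive relation [8] or one linear order [9]. With two linear orders, exact counting is $\#\mathrm P_1$-hard [10]. For general first-order knowledge bases, approximation is hard as well [11].

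A single unweighted partial order is well understood. Kleitman and Rothschild [12] proved that almost all of them have three layers, and their estimate has been refined to an asymptotic expansion [13, 14]. A Markov chain for generating partial orders is given in [15]. These results do not cover ontologies, where several transitive roles interact with each other, with weights and with existential restrictions. Moreover, assertions can give the concepts sizes of very different orders of magnitude.

In this paper, we obtain a fully polynomial randomized approximation scheme and an approximate sampler for every fixed TBox in $\mathcal{SHO}$, i.e., $\mathcal{ALC}$ with any number of transitive roles, role inclusions and nominals. Concept assertions and their weights are part of the input. To our knowledge, this is the first such guarantee for a probabilistic DL with transitive roles. The result concerns complexity: the degree of the polynomial depends on the TBox and is obtained by compactness.

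In Sect. 2, we define the problem, and in Sect. 3 we put it into combinatorial form. In Sect. 4, we show that optimal limit structures have finitely many classes. In Sect. 5, we derive the structure theorem, and in Sect. 6 the algorithm. Sect. 7 contains the lower bound for $\mathcal{SHIF}$, and Sect. 8 summarizes the results.

## 2 Preliminaries

We use the standard syntax and semantics of DLs [3].

### 2.1 Markov Description Logics

**Definition 1.** *A Markov $\mathcal{SHO}$ TBox consists of a deterministic $\mathcal{SHO}$ TBox $\mathcal T_{det}$ and a finite set $\mathcal T_w$ of weighted formulas. Each weighted formula is a Boolean combination of atoms $C(x)$, $C(y)$ and $R(x,y)$, for concepts $C$ and role names $R$. An input consists of a set $V$ of $n$ individuals and of deterministic and weighted assertions $C(a)$, where $C$ ranges over a fixed finite set of concepts.*

Weighted concept inclusions and weighted role inclusions are special cases of weighted formulas. For each weight $w$, we assume that $e^w$ is given as a rational number.

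Consider the interpretations with domain $V$ that satisfy the deterministic axioms and assertions. As in [2], each has a factor $e^w$ for every true grounding of a formula or assertion of weight $w$. Their total weight is the *partition function* $Z$. If $Z>0$, normalization gives a distribution $\mathbf P$.

An *FPRAS* returns a number in $[(1-\varepsilon)Z,(1+\varepsilon)Z]$ with probability at least $3/4$. An *approximate sampler* has an output distribution within total variation distance $\varepsilon$ of $\mathbf P$. Both run in time polynomial in the input size and $1/\varepsilon$.

### 2.2 Limits of Arrays

Fix finite sets of labels and colours, and weights $w_{ab}(q)>0$ for labels $a,b$ and colours $q$. The weight of a square array of colours with labelled indices is the product of the weights of its entries. A *kernel* consists of a measurable labelling of $[0,1]$ and a measurable map $W$ from $[0,1]^2$ to distributions on colours. Arrays are regarded as step kernels. Suppressing labels, put
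$$H(W)=\iint\sum_q W_q(x,y)\log\frac{w(q)}{W_q(x,y)}\,dx\,dy .$$
We use the following standard facts [16, 17, 18]. Their proofs are the same for directed arrays with labels as for graphs.

1. Kernels form a compact space under the cut distance. The measures of labels and the densities of finite configurations are continuous.
2. For all $W$ and $\varepsilon>0$, there is a neighbourhood of $W$ in which the $m\times m$ arrays have total weight at most $e^{(H(W)+\varepsilon)m^2}$, for all large $m$.

## 3 Types, Schemes and Boxes

### 3.1 Fixing the Types

Collect the concepts of the TBox and those allowed in assertions. Close this set under subconcepts, and for each $\exists R.C$ add $\exists T.C$ for all $T$ in the set $\mathit{Tr}$ of transitive roles. A *type* is a truth assignment to these concepts that respects the Boolean connectives and the deterministic concept inclusions.

A *pattern* is a set of roles closed under super-roles. Following the usual propagation rule for transitive roles [19], we define a pattern $M_{ab}$ for types $a,b$. It contains $R$ if the following holds for every collected $\exists R'.C$ with $R\sqsubseteq^*R'$: if $C\in b$, or if $\exists T.C\in b$ for a transitive $T$ with $R\sqsubseteq^*T\sqsubseteq^*R'$, then $\exists R'.C\in a$. Applying this definition twice gives $M_{ab}\cap M_{bc}\cap\mathit{Tr}\subseteq M_{ac}$.

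Fix a type $t(x)$ for each $x\in V$. We call a pair $(x,y)$ a *cell*, and $(x,x)$ a *loop*. A *world* assigns to each cell a pattern $p(x,y)\subseteq M_{t(x)t(y)}$ such that
$$p(x,y)\cap p(y,z)\cap \mathit{Tr}\subseteq p(x,z)\qquad\text{for all }x,y,z.$$
Each $\exists R.C\in t(x)$ is a *demand* of $x$. A *witness* for it is a $y$ with $R\in p(x,y)$ and $C\in t(y)$. A *model* is a world in which all demands have witnesses.

Suppose that $t$ assigns the nominals correctly. By induction on concepts, the models are exactly the interpretations of $\mathcal T_{det}$ in which each $x$ has type $t(x)$. Up to a factor $\prod_x f_x(t(x))$, which accounts for assertions, nominals and one-variable formulas, a model has weight
$$\prod_{x,y}w_{t(x)t(y)}(p(x,y)).$$
Here the $w_{ab}(q)$ are fixed positive rationals. Thus changing $k$ cells, or summing over them, changes a weight by a factor $e^{O(k)}$.

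The total weight of the models depends only on the numbers $n_a$ of individuals of each type. As in [20], $Z$ is a sum of polynomially many such totals, multiplied by the coefficients of $\prod_x\sum_a f_x(a)y_a$. Dynamic programming computes these non-negative coefficients and samples $t$ given $(n_a)$. It therefore suffices to treat a fixed $t$, with bounds that are uniform in $t$.

A model exists if and only if the world $p=M$ is one, and we assume that this is the case. From now on, $Z$ and $\mathbf P$ refer to the fixed $t$.

*Example 1.* Let $T$ be transitive and $n\ge3$. In the world $T=V\times V$, no single atom can be flipped. Hence Gibbs sampling is not regular in the sense of [1].

### 3.2 Schemes and Boxes

Call a subset of $\mathit{Tr}$ *closed* if it is closed under transitive super-roles. An *interval* is a pair $I=[I^-,I^+]$ of closed sets with $I^-\subseteq I^+$. When it is used between types $a$ and $b$, we require $I^+\subseteq M_{ab}$.

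A pattern $q\subseteq M_{ab}$ *lies in* $I$ if $I^-\subseteq q\cap\mathit{Tr}\subseteq I^+$. There is a least and a greatest such pattern, and their transitive parts are $I^-$ and $I^+$. Let $\ell(I)$ be the logarithm of the total weight of the patterns in $I$. It increases strictly when $I$ is enlarged.

**Definition 2.** *A scheme $J$ consists of finitely many labels, each carrying a type, and intervals $J(a,b)$ such that*
$$\begin{gathered}J^+(a,b)\cap J^+(b,c)\subseteq J^+(a,c),\\ J^+(a,b)\cap J^-(b,c)\subseteq J^-(a,c),\qquad J^-(a,b)\cap J^+(b,c)\subseteq J^-(a,c).\end{gathered}\tag{1}$$
*A $J$-world on labelled individuals is a world in which $p(x,y)$ lies in $J(x,y)$ for $x\neq y$, and $p(x,x)\supseteq J^-(x,x)$.*

Here and below, objects stand for their labels. We write $Z_J$ and $\mathbf P_J$ for the total weight and the distribution of $J$-worlds, ignoring demands. Greatest patterns, together with maximal loops $M_{aa}$, always form a $J$-world. The initial scheme $J_0$ has the types as labels and $J_0(a,b)=[\emptyset,M_{ab}\cap\mathit{Tr}]$.

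**Definition 3.** *A box in $J$ is a non-empty set of labelled classes with intervals $I(\alpha,\beta)\subseteq J(\alpha,\beta)$ such that, for all classes,*
$$I^+(\alpha,\beta)\cap I^+(\beta,\gamma)\subseteq I^-(\alpha,\gamma).\tag{2}$$
*A point box is defined likewise, with intervals and (2) required only for distinct elements.*

Distribute individuals over the classes, choose the patterns independently in their intervals, and make the loops maximal. By (2), the result is always a $J$-world. We call this *filling* the box. We write $K(\alpha,\beta)=\ell(I(\alpha,\beta))+\ell(I(\beta,\alpha))$.

*Example 2.* The three layers of [12] form a box. The intervals from bottom to middle and from middle to top are $[\emptyset,\{T\}]$. The interval from bottom to top is $[\{T\},\{T\}]$, and all others are $[\emptyset,\emptyset]$.

A *profile* $\varphi$ over a finite box $I$ consists of a label and of intervals $I(\varphi,\alpha)$ and $I(\alpha,\varphi)$ within $J$, such that (2) holds on all triples formed by $\varphi$ and two classes. In particular, each class has a profile. For profiles $\varphi,\psi$, put
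$$J_I^-(\varphi,\psi)=J^-(\varphi,\psi)\cup\bigcup_\alpha\bigl(I^+(\varphi,\alpha)\cap I^+(\alpha,\psi)\bigr).$$
Let $J_I^+(\varphi,\psi)$ be the largest closed $X\subseteq J^+(\varphi,\psi)$ such that, for all $\alpha$,
$$I^+(\alpha,\varphi)\cap X\subseteq I^-(\alpha,\psi),\qquad X\cap I^+(\psi,\alpha)\subseteq I^-(\varphi,\alpha).\tag{3}$$
For a $J$-world on a set $B$, the same formulas define $J_B$ on its extensions by one individual. Here $\alpha$ ranges over $B$, and both ends of each interval are the transitive part of the actual pattern.

**Lemma 1.** *(a) $J_I$ and $J_B$ are schemes. In a $J$-world on $V\supseteq B$, the cells within $V\setminus B$ can be replaced by precisely the $J_B$-worlds.*

*(b) Let $B,S,E$ be disjoint, and take $J$-worlds on $B\cup S$ and $B\cup E$ that agree on $B$. Give the cells from $S$ to $E$ the greatest patterns in $J_B$, and those from $E$ to $S$ the least. The result is a $J$-world.*

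*Proof.* (a) We first check that $X=J_I^-(\varphi,\psi)$ satisfies (3). Let $T\in I^+(\alpha,\varphi)$. If $T\in J^-(\varphi,\psi)$, then $T\in J^-(\alpha,\psi)\subseteq I^-(\alpha,\psi)$ by (1). If $T\in I^+(\varphi,\beta)\cap I^+(\beta,\psi)$, apply (2) twice. The other half of (3) is symmetric. Hence $J_I^-\subseteq J_I^+$.

The first law of (1) holds because the conditions (3) compose. For the second, a role in $J_I^+(\varphi,\psi)\cap I^+(\psi,\alpha)\cap I^+(\alpha,\chi)$ lies in $I^-(\varphi,\alpha)$, and hence in $J_I^-(\varphi,\chi)$. The third is symmetric. The proof for $J_B$ is the same. Finally, $J_B$ adds to $J$ exactly the transitivity constraints that involve one member of $B$.

(b) It remains to check the constraints that meet both $S$ and $E$ and avoid $B$. If the conclusion leads from $S$ to $E$, use the first law of (1) for $J_B$. Otherwise some premise leads from $E$ to $S$, and one of the other two laws applies. □

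We call the operation in (b) *gluing $S$ to $E$ over $B$*. It gives a cell from $S$ to $E$ every role that the cell can have, given the cells meeting $B$. Thus it preserves all witnesses that members of $S$ can have in $E$.

## 4 Optimal Boxes Have Finitely Many Classes

We now show that a box with infinitely many different classes can be improved. The argument moves individuals between classes, in the spirit of Zykov symmetrization [21]. The same lemma will later bound the number of different scales in a model.

### 4.1 Ladders

In a point box, $y$ *distinguishes* $x$ from $\tilde x$ if $(I(x,y),I(y,x))\neq(I(\tilde x,y),I(y,\tilde x))$. A *ladder* is an infinite sequence of *units* $u_i=(x_i,x_i',y_i,y_i')$, all of whose points are distinct, with the following properties.

1. All $x_i,x_i'$ have the same label, and so do all $y_i,y_i'$. The $4\times4$ matrix $I(u_i,u_j)$ depends only on whether $i<j$, $i>j$ or $i=j$. We call it $I_<$, $I_>$ or $I_=$.
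2. For $i<j$, no point of $u_i$ distinguishes $x_j$ from $x_j'$, or $y_j$ from $y_j'$.
3. For $i<j$, the point $y_i$ distinguishes $x_i$ from $x_j$.

We give $I_=$ the diagonal of $I_<$. We extend $\ell$ to matrices by summing over the entries, and put $\bar\ell=(\ell(I_<)+\ell(I_>))/2$.

**Lemma 2.** *There is a $g>0$, depending only on the weights, such that every ladder satisfies (A) or (B).*

*(A) For $i\ne j$, we have $K(x_i,x_i')=K(x_i,x_j)$, $K(y_i,y_i')=K(y_i,y_j)$, and*
$$K(x_i,y_i)+g\le K(x_i,y_j)=K(x_j,y_i).$$

*(B) There is a box $I^*$ with eight classes, two for each position in a unit, such that $\ell(I^*)/4\ge\bar\ell+g$. Moreover, every point $z$ outside the ladder fits all but at most $96|\mathit{Tr}|$ units.*

*Here $z$ fits $u_i$ if (2) holds on all triples formed by $z$ and two classes of $I^*$, when each class is related to $z$ like the corresponding point of $u_i$.*

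*Proof.* Multiply matrices of sets by $(XY)^{ac}=\bigcup_bX^{ab}\cap Y^{bc}$. Applying (2) to units in suitable orders gives
$$\begin{gathered}I_<^+I_<^+,\ I_<^+I_=^+,\ I_=^+I_<^+\subseteq I_<^-,\qquad I_>^+I_>^+\subseteq I_>^-,\\ I_<^+I_>^+,\ I_>^+I_<^+\subseteq F:=I_<^-\cap I_>^-\cap I_=^- .\end{gathered}\tag{4}$$
Let $U=I_<^+\cup I_>^+\cup I_=^+$. A *candidate* is a box on the eight classes, written as $2\times2$ blocks, all of whose blocks are within $[F,U]$.

Every candidate has the fitting property. To see this, write $u_i^a$ for the $a$-th point of $u_i$. It suffices to have, for each $X\in\{I_<,I_>,I_=\}$ and all $a,b$,
$$\begin{gathered}I^+(z,u_i^a)\cap (X^+)^{ab}\subseteq I^-(z,u_i^b),\qquad (X^+)^{ab}\cap I^+(u_i^b,z)\subseteq I^-(u_i^a,z),\\ I^+(u_i^a,z)\cap I^+(z,u_i^b)\subseteq (X^-)^{ab}.\end{gathered}$$
For the off-diagonal entries of $I_=$, these are instances of (2). Let $X$ be $I_<$ or $I_>$, and suppose that the same role violates the same inclusion at two indices. Name them $i,j$ so that $I(u_i,u_j)=X$. Then $z,u_i^a,u_j^b$ violate (2). Hence at most $2\cdot3\cdot16\,|\mathit{Tr}|$ indices fail.

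There are only finitely many matrices of intervals, so every strict inequality below has a uniform gap $g$. If some candidate has $\ell(I^*)/4>\bar\ell$, then (B) holds. Suppose that none does.

By (4), four blocks $I_<$ form a candidate, and so do four blocks $I_>$. Hence $\ell(I_<)=\ell(I_>)=\bar\ell$. In the first candidate, we may enlarge block $(1,2)$ to $[I_<^-,U]$, since this block cannot supply both premises of (2). Therefore $U=I_<^+$. Likewise, we may enlarge block $(1,2)$ of the second to $[I_>^-,I_>^+\cup I_<^+]$, so $U=I_>^+$. Now $UU\subseteq F$ by (4), so four blocks $[F,U]$ form a candidate. We conclude that
$$I_=\subseteq I_<=I_>=[F,U].$$

Since $UU\subseteq F$, the diagonal entries of $[F,U]$ have equal ends. By property 2, its entries at $(x,x')$ and $(x',x)$ equal its entry at $(x,x)$. The corresponding entries of $I_=$ are therefore the same, and likewise for $y$. By property 3, $I_=$ is strictly smaller at $(x,y)$ or $(y,x)$. This is (A). □

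### 4.2 Measurable Boxes

A *measurable box* in $J$ consists of a measurable labelling of $[0,1]$ and measurable intervals $I(x,y)\subseteq J(x,y)$ that satisfy (2) almost everywhere. Its value is $\Phi(I)=\iint\ell(I(x,y))=\frac12\iint K$. It is *optimal* if no measurable box with the same label measures has a larger value.

**Lemma 3.** *An optimal measurable box agrees almost everywhere with a step function with finitely many steps.*

*Proof.* Reweight the measure by $1+\theta f$, where $f$ is bounded and has integral zero on each label. Optimality gives two conditions. First, $\int K(x,y)\,dy$ depends only on the label of $x$. Second, $\iint K(x,y)f(x)f(y)\le0$.

Thus, after the label averages are projected out, $-K$ is a bounded positive semidefinite kernel. Such a kernel has the form $\langle e(x),e(y)\rangle$ with a bounded measurable map $e$ into a separable Hilbert space. (Take the spectral expansion, and bound its partial sums on the diagonal by averaging over shrinking dyadic intervals.) For $x,y$ with labels $a,b$, we obtain
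$$K(x,y)=-\langle e(x),e(y)\rangle+h_b(x)+h_a(y)$$
with bounded functions $h_a$. Partition $[0,1]$ into countably many *parts* on which the label is constant and $e$ and all $h_a$ vary very little. Since $K$ takes finitely many values, it is almost everywhere constant on each product of two parts. Let $\nu(x)$ be the normalized measure on the part of $x$.

Suppose that $I$ is not a step function, and take an infinite independent sample of $[0,1]$. Almost surely, it is a point box, and its points obey all the almost-everywhere statements above. It contains an infinite *pool* of points with the same label, any two of which are distinguished by infinitely many sample points.

We build units one at a time. Choose an unused $y_i$ that distinguishes two pool members. Shrink the pool to an infinite subset no two of whose members $y_i$ distinguishes. One of the two former members is distinguished from the new pool, and we call it $x_i$. Choose unused $x_i',y_i'$ in the parts of $x_i,y_i$, related to all earlier units as $x_i,y_i$ are. Such points exist almost surely. Remove the used points from the pool. By Ramsey's theorem, a subsequence of these units is a ladder.

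In case (A), let $f$ be the density of $\nu(x_1)-\nu(x_2)-\nu(y_1)+\nu(y_2)$. Then $\iint Kff\ge4g$, a contradiction.

In case (B), let $\nu=\frac1r\sum_{i\le r}\sum_a\nu(u_i^a)$ and $j>r$. For small $\theta$, remove the measure $\theta\nu$ and add the eight classes of $I^*$, each with mass $\theta/2$. Relate them to the old points like the points of $u_j$. The label measures are unchanged, so the change in value has no term linear in $\theta$. The change is
$$\theta^2\bigl(\ell(I^*)/4-2\bar\ell+\bar\ell+O(1/r)\bigr)\ge\theta^2g/2$$
for large $r$. Both $r$ and $\theta$ are independent of $j$.

Condition (2) can now fail only at points that do not fit $u_j$. By Lemma 2, the measures of these sets have a finite sum over $j$. Delete these points and rescale within each label. For large $j$, this costs less than $\theta^2g/2$, contradicting optimality. □

## 5 The Structure of Typical Models

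A limit kernel describes a world only up to $o(n^2)$ cells, and it ignores small concepts altogether. For sampling, we need an exact description on all scales.

### 5.1 Layers

**Definition 4.** *A layer of strength $\rho>0$ for a $J$-world $p$ consists of a finite box $I$ whose classes have distinct profiles, and an assignment of a profile with the right label to each individual. A class is identified with the set of individuals that have its profile. We require:*

*(L1) $J_I(\varphi,\alpha)=I(\varphi,\alpha)$ and $J_I(\alpha,\varphi)=I(\alpha,\varphi)$ for all assigned profiles $\varphi$ and all classes $\alpha$.*

*(L2) For all individuals $u\ne v$, every class $\alpha$, and every choice of patterns in $I(u,\alpha)$, $I(\alpha,u)$, $I(v,\alpha)$ and $I(\alpha,v)$, at least $\rho$ individuals $x\in\alpha\setminus\{u,v\}$ show these four patterns.*

Choosing least and greatest patterns in (L2) shows that $p$ is a $J_I$-world. Conversely, take any array whose off-diagonal patterns lie in $J_I$ and whose loops contain $J_I^-$. By (L1) and the definition of $J_I$, it satisfies every transitivity constraint that involves a member of a class. We call this property *freeness*.

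The next lemma recovers a layer from the atoms that are *blocked*, in the sense of the Gibbs sampler of [1].

**Lemma 4.** *For fixed $J$ and $k$, a $J$-world on $m$ individuals has $O(m^k)$ layers with at most $k$ classes. They can be listed in polynomial time.*

*Proof.* Let $x\in\alpha$ and $u\neq x$. Consider the patterns that the cell $(u,x)$ can take without violating $J$ or a constraint with a third individual. By freeness, they include all patterns in $I(u,\alpha)$. By (L2), they lie in $J_I(u,\alpha)=I(u,\alpha)$. The same holds for $(x,u)$. Hence the box and one member of each class determine all profiles. □

The deletion argument in the next proof follows the method of [12].

**Lemma 5.** *For every scheme $J$, there are $\delta,c,C>0$ with the following property. Let $V$ be any labelled set of size $m$, and let $s\le\delta m$. With $\mathbf P_J$-probability at least $1-e^{Cm-csm}$, one can delete at most $s$ individuals so that the remaining world has a layer of strength $\delta m$ whose classes contain at least $m/2$ individuals.*

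*Proof.* By increasing $C$, we may assume that $m$ is large. By compactness, it suffices to bound the weight of the failing worlds in some neighbourhood of each kernel $W$ that is a limit of $J$-worlds of growing size.

*Step 1: reduction to a finite box.* Let $I(x,y)$ be the least interval containing the support of $W(x,y)$. Violations of transitivity have density zero, so $I$ is a measurable box. We have $H(W)\le\Phi(I)$, with equality only if $W(x,y)$ is the weighted distribution on $I(x,y)$ almost everywhere.

Suppose that $H(W)<\Phi(I')$ for some measurable box $I'$ with the same label measures. Map the individuals to random points with their labels, and fill the resulting point box. Glue on the few individuals whose label has measure zero. This gives $\log Z_J\ge(\Phi(I')-\varepsilon)m^2$ whenever the label frequencies are close enough to those of $W$. A small neighbourhood of $W$ then has probability $e^{-\Omega(m^2)}$, which suffices.

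Otherwise, $I$ is optimal and $H(W)=\Phi(I)$. By Lemma 3, $I$ is a finite box with class masses $\mu_\alpha>0$. We merge classes with equal profiles. Choose constants $1\gg\xi\gg c\gg\zeta\gg\varepsilon$, depending on this box. For each world near $W$, there are disjoint, correctly labelled sets $Q_\alpha$ of sizes $(\mu_\alpha\pm\varepsilon)m$ with the following property.

$(*)$ For $X\subseteq Q_\alpha$ and $Y\subseteq Q_\beta$, the number of cells of $X\times Y$ with any given pattern is within $\varepsilon m^2$ of its expectation under the weighted distribution on $I(\alpha,\beta)$.

We fix the sets $Q_\alpha$, for which there are $e^{O(m)}$ choices.

*Step 2: atypical pairs.* The *degree* of a profile $\varphi$ is $\sum_\alpha\mu_\alpha K(\varphi,\alpha)$. Let $d(u)$ be the largest degree of a profile with the label of $u$, and call the profiles attaining it *best*.

Best profiles satisfy (L1). Indeed, $I(\varphi,\alpha)\subseteq J_I(\varphi,\alpha)$ holds for every profile. Moving one end of $I(\varphi,\alpha)$ to the corresponding end of $J_I(\varphi,\alpha)$ gives a profile again, and a proper move raises the degree. The same applies to $I(\alpha,\varphi)$.

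Call a pair $u,v$ *typical* if there are best profiles for $u$ and $v$ with the following property. On the undeleted part of each $Q_\alpha$, the empirical distribution of
$$(p(u,x),\,p(x,u),\,p(v,x),\,p(x,v))$$
is within total variation distance $\xi$ of the product of the four weighted distributions.

Fix a world satisfying $(*)$ on all but $O(\zeta m)$ individuals. We claim that the ways of adding $u,v$ as an atypical pair have total weight at most
$$e^{(d(u)+d(v)-6c)m}.\tag{5}$$

For each class and each direction, take the least interval containing the patterns that $u$ shows at least $\zeta m$ times. By $(*)$, every pattern of $I(\alpha,\beta)$ occurs between any two subsets of $Q_\alpha$ and $Q_\beta$ of size $\zeta m$. Transitivity therefore makes these intervals a profile. The same holds for $v$.

All but $O(\zeta m)$ of the new cells lie in the intervals of these two profiles. The exceptions and the errors in the class sizes contribute a factor $e^{O(\zeta\log(1/\zeta))m}$. If one of the profiles is not best, (5) follows from the gap in degree. If both are best, it follows from Chernoff's bound.

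*Step 3: deletion.* Delete atypical pairs one after another, until none is left or at least $\zeta m$ individuals are gone. Let $D$ be the deleted set, $k=|D|$ and $d(D)=\sum_{u\in D}d(u)$. There are at most $m^k$ deletion sequences. For each sequence and each remaining world, (5) bounds the weight of the deleted cells by $e^{(d(D)-3ck)m}$.

Suppose first that no atypical pair is left. For small $\xi$, the empirical distributions of a remaining individual determine a unique best profile. By $(*)$, all but $O(\varepsilon m)$ remaining members of $Q_\alpha$ receive the profile of $\alpha$. Typicality now gives (L2) with strength $\delta m$. So we have a layer of the required kind, and failure means that $k>s$.

The union $G$ of its classes misses only $O(\zeta m)$ individuals. We can restore the members of $D$ in a different way: choose their cells to and from $G$ freely within a best profile, and glue them on over $G$, one at a time. These extensions have weight at least $e^{(d(D)-ck)m}$. Hence the worlds with this deletion sequence have total weight at most $e^{-2ckm}Z_J$.

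Suppose now that $k\ge\zeta m$. By $(*)$, all but $O(\varepsilon m^2)$ remaining cells lie in the intervals of $I$. Therefore the remaining worlds weigh at most $e^{O(\varepsilon\log(1/\varepsilon))m^2}$ times as much as the fillings of $I$ on the sets $Q_\alpha\setminus D$. Extend these fillings as before, gluing on the $O(\varepsilon m)$ other individuals as well. Since $\varepsilon\ll\zeta$, we obtain the bound $e^{-3ckm/2}Z_J$.

Take $\delta<\zeta$, and sum over the sets $Q_\alpha$ and all deletion sequences with $k>s$. □

### 5.2 Towers

We now apply Lemma 5 repeatedly to the individuals outside the classes. Define finite families of schemes, starting with $\mathcal J_0=\{J_0\}$. Let $\delta_i$ satisfy Lemma 5 for all schemes in $\mathcal J_{i-1}$. Let $\mathcal J_i$ consist of all $J_I$ with $J\in\mathcal J_{i-1}$ and with at most $1/\delta_i$ classes in $I$.

Fix a precision parameter $L\ge1+\log n$. The constants $C_i$ are chosen after Lemma 6. No constant depends on $n$, $t$ or $L$.

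**Definition 5.** *A tower of height $h$ for a world consists of sets $V=V_1\supseteq\dots\supseteq V_{h+1}$, partitions $V_i=D_i\cup G_i\cup V_{i+1}$ with*
$$|D_i|\le C_i(1+L/|V_i|),$$
*and a layer for the $J_{i-1}$-world on each $V_i\setminus D_i$. This layer has at most $1/\delta_i$ classes, their union is $G_i$, and $J_i$ is the scheme it induces. The tower is strong if, for all $i$, the $i$-th layer has strength $\delta_i|V_i|$ and $|V_{i+1}|\le|V_i|/2$.*

Members of $D_i\cup G_i$ have *level* $i$. We write $D=\bigcup D_i$ and $G=\bigcup G_i$. Towers of bounded height have three basic properties.

**(T1)** A world has $e^{O(L)}$ towers, and they can be listed in time $e^{O(L)}$. Indeed, there are $e^{O(L)}$ choices for each $D_i$, and Lemma 4 applies.

**(T2)** Whether given data form a tower, or a strong tower, for a world depends only on the cells meeting $G$. This is because (L2) mentions only these cells.

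**(T3)** On $V\setminus D$, a cell whose lower level is $i$ has the interval given by $J_i$. By freeness, the off-diagonal cells meeting $G$ can be changed independently within their intervals, and new members can be added to the classes. The cells within $V_{h+1}$ can be replaced by any $J_h$-world. The result is always a world on the individuals outside $D$. In particular, the classes of all levels form one box.

**Lemma 6.** *Condition $\mathbf P$ on values of the cells meeting $G$ for which given data form a tower of height $h$. Suppose that $m=|V_{h+1}|\ge|D|$. Then the distribution of the world on $V_{h+1}$ is pointwise at most $e^{O((|D|+1)m)}\,\mathbf P_{J_h}$.*

*Proof.* The unconditioned cells meeting $D$ contribute a factor $e^{O(|D|m)}$. It therefore suffices to find completions to models of total weight at least $e^{-O((|D|+1)m)}Z_{J_h}$.

Fix one completion $p_0$. Let $E\subseteq V\setminus G$ consist of $D$, one individual of each $J_h$-label present in $V_{h+1}$, and one $p_0$-witness for each demand of a member of $D$ that is not met in $G$. Then $|E|=O(|D|+1)$.

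Put the greatest $J_G$-world on $E$. Put any $J_h$-world with maximal loops on $V_{h+1}\setminus E$, and glue it to $E$ over $G$. By (T3) and Lemma 1, the results are worlds, and they have the required total weight.

They are also models. Witnesses of members of $G$, witnesses in $G\cup E$, and loop witnesses are preserved. Any other demand belongs to some $x\in V_{h+1}$ and has a $p_0$-witness $y\in V_{h+1}$. The representative of the label of $y$ in $E$ is then a witness too. □

Apply Lemma 6, and then Lemma 5 with $s=C_{h+1}(1+L/m)$. Note that $|D|=O(1+L/m)$, and that $s\le\delta_{h+1}m$ and $|D|\le m$ once $m/\sqrt L$ exceeds a constant. By (T1) and (T2), summing over the tower data costs a factor $e^{O(L)}$. The conditional failure probability is at most $e^{O(m+L)-cC_{h+1}(m+L)}$. Choosing $C_{h+1}$ large gives:

**(T4)** For each $h$, there is a $C$ such that, with probability at least $1-e^{-L}$, every strong tower of height $h$ with $|V_{h+1}|\ge C\sqrt L$ extends to a strong tower of height $h+1$.

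### 5.3 Towers Have Bounded Height

Halving alone bounds the height by $\log_2 n$. This is not enough, since the constants deteriorate from level to level.

**Lemma 7.** *There are $N$ and $C$ such that, with probability at least $1-e^{-L}$, no strong tower of height $N$ has $|V_N|\ge C(\log n+\sqrt L)$. This holds for $\mathbf P$. It also holds for $\mathbf P_J$, for any initial scheme $J$ and any sequences of constants $\delta_i,C_i$.*

*Proof.* For $\mathbf P_J$, read the proof with no demands. Let $r$ and $\kappa$ be large integers that depend only on the weights.

*Step 1: an improvable configuration.* The *shape* of a tower is its sequence of boxes. We claim that there is an $N$ such that every shape of height $N$ contains one of the following, where units now consist of classes.

- (A) Two units that satisfy Lemma 2(A).
- (B) Units $u_1,\dots,u_r,\omega$ that satisfy property 1 of a ladder, a box $I^*$ with $\ell(I^*)/4\ge\bar\ell+g$, and levels $h<h'$ with $2^{h-h'}\le\min_{i\le h}\delta_i/(20\kappa)$. The $u_i$ have levels at most $h$, and $\omega$ has levels above $h'$. All classes of level at most $h'$ fit $\omega$.

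There are finitely many shapes of each height. By König's lemma, it suffices to find (A) or (B) in every infinite shape.

Start with an infinite pool of classes that have distinct levels and the same initial label. Let $\alpha_j$ be the member of least level $i_j$. Shrink the pool to infinitely many later classes that have the same profile at level $i_j$. This profile differs from that of $\alpha_j$, since individuals with the latter belong to $\alpha_j$. Hence some class $\gamma_j$ with level in $(i_{j-1},i_j]$ distinguishes $\alpha_j$ from the new pool.

Replace every class by five points, and form the $j$-th unit from two points of $\alpha_j$ and two further points of $\gamma_j$. Ramsey's theorem gives a ladder, to which we apply Lemma 2. In case (B), choose $u_1,\dots,u_r$ first, and then $h$ and $h'$. There are only finitely many classes of level at most $h'$, so all of them fit some late unit $\omega$. This proves the claim.

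Now let $k$ be the least multiple of $2r$ above $C_0(\log n+\sqrt L)$. We choose $C_0$ large after $N$, and $C$ large after $C_0$. Consider a strong tower as in the statement. It has $|D|=O(\sqrt L)$, with a constant independent of $C_0$ and $C$.

*Step 2: few witnesses are needed.* Let $\Lambda$ be a minimal set such that each demand of each $x$ has a witness in $\Lambda\cup\{x\}$. We claim that, except with probability $e^{-2L}$, $\Lambda$ meets each class of each such tower in $O(k)$ individuals.

Each $v\in\Lambda$ is the only witness in $\Lambda\cup\{x_v\}$ for some demand of some $x_v\ne v$. Suppose that $\Lambda\cap\alpha$ exceeds a large multiple of $k$. Fix witnesses for the $O(|D|)$ demands of members of $D$. By the pigeonhole principle, there are disjoint $k$-sets $Y\subseteq\Lambda\cap\alpha$ and $X=\{x_v:v\in Y\}$ such that:

- $X\cup Y$ avoids $D$ and the fixed witnesses;
- all cells of $X\times Y$ have the same interval $I$;
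- all $x_v$ use $v$ for the same demand $\exists R.C'$.

Some pattern in $I$ contains $R$, but in $X\times Y$ only the cells $(x_v,v)$ contain it.

Fix $X,Y,D,I,R$ and the matching. Fix all cells except those of $X\times Y$ and those between $X\cup Y$ and $D$. The completions just described have weight at most $e^{(\ell(I)-c)k^2+O(k\sqrt L)}$, for a constant $c>0$.

Given one of them, (T3) lets us refill $X\times Y$ arbitrarily within $I$, with greatest patterns on the matching. We then glue $X\cup Y$ to $D$ over the remaining individuals. All demands stay satisfied, and these completions have weight at least $e^{\ell(I)k^2-O(k\sqrt L)}$. There are $n^{O(k)}$ choices of $X,Y,D,I,R$ and the matching. The failure probability is thus at most $e^{-ck^2+O(k(\log n+\sqrt L))}\le e^{-2L}$.

*Step 3: exchanging individuals.* We choose a set $S$ of class members outside $\Lambda$. Let $\sigma$ map each of them to its class.

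- In case (A), take $k$ individuals for each of $x_1,x_2,y_1,y_2$.
- In case (B), let $Y=V_{h'+1}$, and let $s$ be a multiple of $2r$ in $[\kappa|Y|,2\kappa|Y|]$. Take $k$ individuals for each position of $\omega$, and $(s-k)/r$ for each position of each $u_i$.

The choices of $h'$ and $C$ ensure that $S\cup\Lambda$ takes fewer than $\delta_i|V_i|$ members of any class of level $i$. Hence $S$ exists, and the tower restricts to a tower on $V\setminus S$.

Fix $S$, $\sigma$, the world on $V\setminus S$, and the restricted tower. All demands of individuals outside $S$ are already met. Let $B=V\setminus(S\cup D)$.

An *attachment* for a class $\alpha$ is a choice of the cells between $B$ and a new member of $\alpha$, within their intervals. We require that the demands of the new member are met once its loop is maximal and it is glued to $D$ over $B$. Let $z_\alpha$ be the total weight of the attachments. For a map $\tau$ from $S$ to classes, put
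$$\Psi(\tau)=\sum_{v\in S}\log z_{\tau(v)}+\sum_{v\ne v'\in S}\ell\bigl(I(\tau(v),\tau(v'))\bigr).$$

In the models under consideration, every $v\in S$ has an attachment for $\sigma(v)$, because $S$ avoids $\Lambda$. These completions therefore weigh at most $e^{\Psi(\sigma)+O(|S|\sqrt L)}$. Conversely, let $\tau$ respect the initial labels. Choose attachments, fill the cells within $S$, and glue $S$ to $D$ over $B$. This gives models of weight at least $e^{\Psi(\tau)-O(|S|\sqrt L)}$.

In case (A), consider two alternatives. One puts $2k$ individuals into each of the classes of $x_1$ and $y_2$. The other does so for $x_2$ and $y_1$. Their average value of $\Psi$ has the same terms $\log z$ as $\Psi(\sigma)$, and exceeds $\Psi(\sigma)$ by at least $2gk^2$.

In case (B), let $\bar\ell+\Delta$ be the sum of $\ell$ over the $4\times4$ class intervals within one unit. Up to $O(s)$, the second sum in $\Psi(\sigma)$ is
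$$s^2\bar\ell+\Delta\bigl((s-k)^2/r+k^2\bigr).$$
The first alternative puts $s/r$ individuals at each position of each $u_i$. Its second sum is $s^2\bar\ell+\Delta s^2/r$.

The second alternative puts $s$ individuals at each position of $\omega$, but keeps their attachments only on $B\setminus Y$. It fills the cells within $S$ from $I^*$, with $s/2$ individuals in each class. Since all classes of level at most $h'$ fit $\omega$, this is a world on $(B\setminus Y)\cup S$. We glue $S$ to the other individuals over $B\setminus Y$, which preserves the witnesses of the attachments. Restricting and gluing cost a factor $e^{O(s|Y|)}$ beyond the cells meeting $D$. In place of the second sum, this alternative thus has at least $s^2(\bar\ell+g)-O(s|Y|)$.

Average the two alternatives with coefficients $1-k/s$ and $k/s$. The terms $\log z$ again match those of $\Psi(\sigma)$. The gain is at least
$$gks+\Delta\bigl(k(s-k)/r-k^2\bigr)-O(k|Y|)\ \ge\ gks/2 .$$
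The inequality holds for large $r$ and $\kappa$, because $k\le|Y|\le s/\kappa$, and because $|\Delta|$ and the implied constant are bounded in terms of the weights alone.

In both cases, the completions under consideration have conditional probability at most $e^{-gk|S|/8+O(|S|\sqrt L)}$. By (T1), the world on $V\setminus S$ has $e^{O(L)}$ towers. For each size $|S|\ge4k$, there are $O(n)^{|S|}$ choices of $S$ and $\sigma$. For large $C_0$, the total is at most $e^{-2L}$. □

**Theorem 1.** *For every Markov $\mathcal{SHO}$ TBox, there is an $N^*$ such that the following holds for every sufficiently large constant $C$. Let $t$ be any type assignment that has a model, and let $L\ge1+\log n$. With probability at least $1-Ce^{-L}$, a model has a strong tower of some height $h\le N^*$ with*
$$|V_{h+1}|<C\sqrt L\le|V_i|\qquad\text{for all } i\le h.\tag{6}$$

In particular, after $O(\sqrt L)$ individuals are deleted, the off-diagonal cells of the model lie in a box with a bounded number of classes.

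*Proof.* Let $N$ be given by Lemma 7. Except with probability $e^{-L}$, every strong tower of height $N$ has $m=|V_N|=O(L)$.

Consider the strong towers of height $N-1$ with $C\sqrt L\le m=O(L)$. For these, the factor in Lemma 6 is $e^{O(L)}$, and so is the cost of summing over towers. Apply Lemma 7 a second time, now to $\mathbf P_{J_{N-1}}$ on $V_N$, with a large constant multiple $L'$ of $L$. There are finitely many possible schemes $J_{N-1}$, and $\log m+\sqrt{L'}=O(\sqrt L)$.

We obtain a constant $N^*$ such that, except with probability $2e^{-L}$, no strong tower of height $N^*$ has $|V_{N^*}|\ge C\sqrt L$. Now start with the empty tower, and extend it by (T4) until (6) holds. □

## 6 Sampling with Transitive Roles

Theorem 1 covers almost all of the distribution by product sets. There are exponentially many of them, but only polynomially many up to renaming of individuals. We sample from their union by the method of Karp, Luby and Madras [22].

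**Theorem 2.** *For every fixed Markov $\mathcal{SHO}$ TBox, there are an FPRAS for the partition function and an approximate sampler, for inputs as in Definition 1.*

*Proof.* By Sect. 3.1, we may fix $t$. Let $L=\lceil1+\log n+\log(10C/\varepsilon)\rceil$, so that $e^{O(L)}$ is polynomial.

*Certificates.* Consider tower data of height $h\le N^*$, i.e., sets, boxes and profiles, that satisfy (6) and all conditions of Definition 5 except possibly (L2). Put $D_{h+1}=V_{h+1}$ and include it in $D$, so that $|D|=O(\sqrt L)$. A cell is *exceptional* if it joins $D_i$ and $V_i$, in either direction, for some $i$.

A *certificate* $c$ consists of such data, an ordering of $D$, and patterns for all exceptional cells. Let $\Omega(c)$ be the set of worlds that have these patterns and are $J_i$-worlds on $V_i\setminus D_i$ for all $i\le h$.

The set $\Omega(c)$ is a product over the cells. To see this, take a transitivity constraint, and let $i$ be the least level of its individuals. If one of them is in $D_i$, at most one of its cells is not exceptional. Otherwise one of them is in $G_i$, and the constraint holds by freeness.

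The demands of $x$ concern only row $x$. Hence the rows are independent among the models in $\Omega(c)$. Dynamic programming over the set of satisfied demands computes the total weight $Z(c)$ of these models, and samples from them, in polynomial time.

*Ample certificates.* Call $c$ *ample* if $Z(c)>0$ and each instance of (L2) at each level $i$ has at least $\delta_i|V_i|$ *eligible* individuals $x$. Eligible means that the four patterns are allowed in their cells, and that row $x$ can meet its demands with these patterns. This can be tested in polynomial time. A strong tower of a model yields an ample certificate.

Let $c$ be ample. We claim that its data form a tower for a random model in $\Omega(c)$ with probability at least $1/2$.

Satisfiable demands of a row can be secured by fixing $O(1)$ cells. So in an instance of (L2), we may drop the demands of $u$ and $v$ at the cost of a constant factor. The eligible $x$ then show the four patterns independently, each with probability bounded away from zero. The failure probability is thus at most $\sum_iO(|V_i|^2)e^{-\Omega(|V_i|)}$. By (6), this is at most $1/2$ for large $C$.

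*Orbits.* The type-preserving permutations of $V$ act on certificates, preserving $Z(c)$ and ampleness. Give each member of $G$ a colour, consisting of its class and its exceptional cells. An orbit is determined by the data on the ordered set $D$ and by the number of individuals of each colour. Its size is a product of multinomial coefficients.

The data on $D$ take $O(L)$ bits, and a colour at level $i$ takes $O(1+L/|V_i|)$ bits. If $|V_i|>L$, there are $O(1)$ colours and $n^{O(1)}$ ways to choose their numbers. If $|V_i|\le L$, the whole level takes $O(L)$ bits. Therefore all orbits can be listed in time $e^{O(L)}$. In the same time, we can compute $\Sigma=\sum_{c\text{ ample}}Z(c)$ and choose an ample $c$ with probability $Z(c)/\Sigma$.

*Correcting for overlaps.* Say that $c$ *certifies* a model $p$ if $c$ is ample, $p\in\Omega(c)$, and the data of $c$ form a tower for $p$. Let $\mathrm{mult}(p)$ be the number of such $c$. By (T1) and $|D|!=e^{O(L)}$, this number is at most $e^{O(L)}$ and can be computed in time $e^{O(L)}$.

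One trial of the algorithm is shown in Fig. 1. It returns each certified model $p$ with probability equal to the weight of $p$ divided by $\Sigma$. Its success probability $a$ is at least $e^{-O(L)}$, by the claim above. By Theorem 1,
$$(1-Ce^{-L})Z\le a\Sigma\le Z .$$
The first successful trial is therefore an approximate sample. Estimating $a$ from $e^{O(L)}/\varepsilon^2$ trials gives the FPRAS. Taking medians makes the estimates simultaneously accurate for all vectors $(n_a)$, as required in Sect. 3.1. □

```
Algorithm SHO-Trial(t, L)
Output A model, or "fail"
  list the orbits of ample certificates;
  choose an orbit with probability proportional to its size times Z(c);
  choose a certificate c uniformly from this orbit;
  for each individual x do
    sample row x of p from Ω(c), conditioned on the demands of x;
  if c does not certify p then return "fail";
  with probability 1/mult(p) return p, otherwise return "fail"
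```

**Fig. 1.** One trial of the sampler

Conditional probabilities of concept assertions are ratios of partition functions. They can thus be approximated with small *relative* error, however unlikely the evidence is. A bounded number of role assertions is also allowed, in the evidence or the query, since $R(a,b)$ can be written as $(\exists R.\{b\})(a)$.

Functional roles can be added where they do not interact directly with transitive ones. Call two role names *linked* if they occur together in a role inclusion, or as role atoms of one weighted formula.

**Corollary 1.** *Theorem 2 remains true if inverses and qualified number restrictions are allowed on the roles that are neither transitive nor connected to a transitive role by a chain of links.*

*Proof.* Treat the restrictions on these roles as additional entries of the types. Once $t$ is fixed, these roles are independent of the others. They are described by a fixed two-variable sentence with counting and with prescribed numbers of individuals of each type. Such sentences admit exact counting [6] and sampling [7] in polynomial time. □

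## 7 Inverse and Functional Roles below Transitive Roles

The restriction in Corollary 1 cannot simply be dropped. The grid below uses four transitive roles, as in [19]. Since counting on transitive roles is not allowed, we close its squares by a probabilistic argument.

**Theorem 3.** *For every unary language $\mathcal L$ in NP, there is a deterministic $\mathcal{SHIF}$ TBox with the following property. From $1^n$, one can compute in polynomial time a domain, consistent deterministic concept assertions, and an atom $X$ such that $\mathbf P(X)\ge3/4$ if $1^n\in\mathcal L$, and $\mathbf P(X)\le1/4$ otherwise. Hence Theorem 2 fails for $\mathcal{SHIF}$ unless every unary language in NP is in BPP.*

*Proof.* Take a nondeterministic one-tape machine for $\mathcal L$. Let $N$ be even, polynomial in $n$, and sufficiently large compared with $n$ and the running time. The domain consists of $N^2$ *sites*, $N^6$ *probes* and $N^5$ *voters*. Assertions fix these three sets, and all further concept names apply to sites only.

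*The grid.* The sites are partitioned into concepts $P_\pi$ for $\pi\in\mathbb Z_2^2$. Roles $H_\pi$ and $U_\pi$ are required to be bijections from $P_\pi$ to $P_{\pi+(1,0)}$ and $P_{\pi+(0,1)}$, respectively. Together they define two permutations $h,u$ of the sites.

Assertions fix concepts *Row* and *Col*, which have $N$ sites each and exactly one common site $o$. Axioms close *Row* under $h$ and *Col* under $u$. Each site in $\mathit{Row}\setminus\mathit{Col}$ sends a mark along $uh$. The mark stops on reaching *Col* and may not enter *Row*. A second mark does the same with *Row* and *Col* interchanged. The $N\times N$ torus satisfies these axioms.

Conversely, suppose that $h$ and $u$ commute. By the marks, an orbit meets *Row* if and only if it meets *Col*. Within an orbit, every $h$-cycle meets every $u$-cycle. Hence *Row* and *Col* are the two cycles through $o$. The sites $h^iu^jo$ with $0\le i,j<N$ are then distinct, and they form the torus.

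Assertions also mark $n$ sites of *Row* as input, and an axiom makes them an initial segment. The usual local tableau axioms make the torus carry a computation on $1^n$, accepting or not. A concept *Acc* may hold only at $o$, and only if $u^{-1}o$ records acceptance. Let $X=\mathit{Acc}(o)$. A role with the voters as domain and *Acc* as range contributes a factor $2^{N^5}$ exactly when $X$ holds.

*Closing the squares.* For each $\pi$, let $T_\pi$ be a transitive super-role of $H_\pi$, $U_\pi$, $U_{\pi+(1,0)}$ and $H_{\pi+(0,1)}$. Its range consists of sites, and its domain of sites and probes. Each probe independently chooses, as its $T_\pi$-successors, a set of sites closed under $T_\pi$. If there are $a_\pi$ such sets, the probes contribute the factor $\prod_\pi a_\pi^{N^6}$.

Each $x\in P_\pi$ starts two paths $x,hx,uhx$ and $x,ux,hux$. Their endpoints join these pairs of paths into cycles, and a cycle has length 1 exactly when $uhx=hux$. Given which of the two endpoints belong to a closed set, the numbers of choices for $x,hx,ux$ form the matrix
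$$A=\begin{pmatrix}1&2\\2&5\end{pmatrix}.$$
A cycle of length $j$ thus has at most $\operatorname{tr}A^j$ closed sets, with equality if $T_\pi$ is minimal. The eigenvalues of $A$ are $3\pm2\sqrt2>0$. Hence $\operatorname{tr}A=6$, and $\operatorname{tr}A^j\le\frac{34}{36}6^j$ for $j\ge2$.

It follows that $\prod_\pi a_\pi\le6^{N^2}$, with equality for a torus with minimal roles $T_\pi$. If $h$ and $u$ do not commute, a factor $17/18$ is lost. There are only $2^{O(N^4)}$ structures on the sites, so the non-commuting ones have probability at most
$$2^{O(N^4)+N^5}(17/18)^{N^6}.$$
If $1^n\notin\mathcal L$, only these can satisfy $X$. If $1^n\in\mathcal L$, comparison with an accepting torus gives $\mathbf P(\neg X)\le2^{O(N^4)-N^5}$. □

## 8 Conclusion

Deterministic transitive roles are compatible with polynomial-time approximate inference. This holds for every fixed Markov $\mathcal{SHO}$ TBox, with arbitrary deterministic and weighted concept assertions. The reason is that a typical model splits into a small exceptional set and boundedly many classes, between which transitivity holds automatically. Number restrictions and inverses can be added on roles that are not connected to transitive ones. For full $\mathcal{SHIF}$, even additive approximation is intractable unless all unary languages in NP are in BPP.

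Our proof gives no explicit exponent, and we make no claim about practical running times. It also leaves open $\mathcal{SHQ}$ and $\mathcal{SHI}$, where only one of number restrictions and inverses interacts with transitive roles. Explicit bounds on the number of classes would be a first step towards an implementation.

## References

1. Gries, O., Möller, R.: Gibbs Sampling in Probabilistic Description Logics with Deterministic Dependencies. In: First International Workshop on Uncertainty in Description Logics, 2010.
2. Richardson, M., Domingos, P.: Markov Logic Networks. Machine Learning 62, 2006.
3. Baader, F., Calvanese, D., McGuinness, D.L., Nardi, D., Patel-Schneider, P.F. (eds.): The Description Logic Handbook. Cambridge University Press, 2003.
4. Poon, H., Domingos, P.: Sound and Efficient Inference with Probabilistic and Deterministic Dependencies. In: AAAI, 2006.
5. Van den Broeck, G.: On the Completeness of First-Order Knowledge Compilation for Lifted Probabilistic Inference. In: NIPS, 2011.
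6. Kuželka, O.: Weighted First-Order Model Counting in the Two-Variable Fragment with Counting Quantifiers. Journal of Artificial Intelligence Research 70, 2021.
7. Wang, Y., Pu, J., Wang, Y., Kuželka, O.: Lifted Algorithms for Symmetric Weighted First-Order Model Sampling. Artificial Intelligence 331, 2024.
8. Kazemi, S.M., Kimmig, A., Van den Broeck, G., Poole, D.: New Liftable Classes for First-Order Probabilistic Inference. In: NIPS, 2016.
9. Tóth, J., Kuželka, O.: Lifted Inference with Linear Order Axiom. In: AAAI, 2023.
10. Kuang, Q., Kůla, V., Kuželka, O., Wang, Y., Wang, Y.: Weighted First Order Model Counting for Two-variable Logic with Axioms on Two Relations. arXiv:2508.11515, 2025.
11. Jaeger, M.: Lower Complexity Bounds for Lifted Inference. Theory and Practice of Logic Programming 15, 2015.
12. Kleitman, D.J., Rothschild, B.L.: Asymptotic Enumeration of Partial Orders on a Finite Set. Transactions of the American Mathematical Society 205, 1975.
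13. Brightwell, G., Prömel, H.J., Steger, A.: The Average Number of Linear Extensions of a Partial Order. Journal of Combinatorial Theory, Series A 73, 1996.
14. Lim Li: An Asymptotic Expansion for the Number of Labelled Partial Orders. arXiv:2612.32254, 2026.
15. Kozieł, P., Sulkowska, M.: Uniform Random Posets. arXiv:1810.05446, 2018.
16. Lovász, L., Szegedy, B.: Szemerédi's Lemma for the Analyst. Geometric and Functional Analysis 17, 2007.
17. Chatterjee, S., Varadhan, S.R.S.: The Large Deviation Principle for the Erdős–Rényi Random Graph. European Journal of Combinatorics 32, 2011.
18. Falgas-Ravry, V., O'Connell, K., Strömberg, J., Uzzell, A.: Multicolour Containers and the Entropy of Decorated Graph Limits. arXiv preprint, 2016.
19. Horrocks, I., Sattler, U., Tobies, S.: Practical Reasoning for Very Expressive Description Logics. Logic Journal of the IGPL 8, 2000.
20. Bui, H.H., Huynh, T.N., de Salvo Braz, R.: Exact Lifted Inference with Distinct Soft Evidence on Every Object. In: AAAI, 2012.
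21. Zykov, A.A.: On Some Properties of Linear Complexes. Matematicheskii Sbornik 24, 1949.
22. Karp, R.M., Luby, M., Madras, N.: Monte-Carlo Approximation Algorithms for Enumeration Problems. Journal of Algorithms 10, 1989.
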